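\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\xmax}{x_{\max}}
\newcommand{\xmin}{x_{\min}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\Vmin}{V_{\min}}
\newcommand{\CoC}{\mathsf{CoC}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Leveraged Blockchain Bribing and the Limits of Counterincentives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much capital a briber needs in order to break the safety of a
Proof-of-Stake ledger in \emph{every} equilibrium. We work in the one-shot game
of Karakostas, Kiayias and Zacharias: risk-neutral validators decide
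simultaneously whether to double sign, every offender is slashed, and a
successful attack lowers the token's price. The briber commits to a randomized
contract and escrows enough to honor it in every outcome. Validators receive
private offers, which they do not share.

We show that slashing is then worth only its \emph{post-attack} value. If small
validators exceed the attack threshold by a constant margin, the escrow needed is
the post-attack value of a threshold share of the deposits, up to the holdings of a
constant number of such validators. With many equal validators, threshold $1/3$,
and an attack that makes the token worthless, an escrow of about $1.5$
validators' holdings makes the attack the only outcome of iterated strict
dominance. The contract is not specific to ledgers. In any finite $n$-player game
where players affect each other's utility by $O(1/n)$, a budget of $O(1)$ makes
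any pure Nash equilibrium the unique outcome. Against contracts that are public,
or that earmark funds for each validator, deposits asymptotically retain their
pre-attack value.

Finally, we optimize over all counterincentives that depend on the set of
offenders and never reward offending. As the largest validator's share tends to
zero, the best of them makes an almost certain attack cost exactly
$\alpha/(1-\alpha)$ times the validators' post-attack wealth, where $\alpha$ is the
attack threshold.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Proof-of-Stake (PoS) ledger protects its safety with collateral. Finalizing two
conflicting blocks takes a fraction $\alpha$ of the voting power, typically $1/3$,
and the parties that sign both blocks lose their deposits. It is therefore
customary to put the cost of corrupting the ledger at $\alpha$ times the value of
all deposits~\cite{DRK24}.

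The deposits, however, are held in the ledger's own token, and a successful attack
may lower the token's price from $\xmax$ to $\xmin$. Karakostas, Kiayias and
Zacharias~\cite{KKZ24} formalized the resulting game. For a total deposit of $G$
tokens, they found two kinds of equilibria. If the bribes sum to at most
$\alpha G\xmax$, there is a good equilibrium, where the attack fails. This bound
was \$21.5B for Ethereum in January 2024. Yet suitably allocated bribes of about
$G\xmin$ in total sustain a bad equilibrium, where everybody attacks because
nobody minds forfeiting a devalued deposit.

The two figures can be arbitrarily far apart, and the efficacy of slashing depends
on which of them is the real one. There is a natural case for the larger figure.
A system starts out honest, and a party that joins a failed attack loses a
deposit that is still valuable. A briber can insure the parties against this
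event, as in the $P+\epsilon$ attack~\cite{Buterin15}, but the insurance is
credible only if it is funded. So it seems that removing the good equilibrium
takes an escrow of $\alpha G\xmax$, even if that money is never spent.

We show that this reasoning fails. Using private information, a briber can make one
small escrow act as insurance for all parties at once, without ever promising
more than it holds. We call this \emph{leveraged bribing}.

\subsection*{Analysis Outline and Contributions}

Sections~\ref{sec:prelim} and~\ref{sec:model} set up the model. The adversary
commits to a lottery, sends each party a private signal, and pays non-negative
bribes in an outside currency. Its budget bounds the total payment in every
outcome, on or off the equilibrium path. The parties are risk neutral, act
simultaneously, and do not communicate. They post no bond with the adversary and
never hand it control of their keys. The \emph{cost of corruption} $\CoC$ is the
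least budget with which the attack succeeds in every equilibrium.

Section~\ref{sec:leverage} gives our main construction (Theorem~\ref{thm:leverage}).
Consider promising each of $n$ parties a payment $p$ for every other party that
refuses to follow the adversary. Funding this promise takes about $pn^2/4$. We
achieve the same effect with a budget of $pn$. As a consequence, in any finite game
where one player changes another's utility by at most $\lambda$, any budget above
$2\lambda n$ makes a chosen pure Nash equilibrium the only outcome of iterated
strict dominance. This is optimal up to a factor of $n/(n-1)$.

Section~\ref{sec:slashing} applies the construction to slashing. If the parties of
power at most $\nu$ together exceed $\alpha$ by a constant margin, then
(Theorem~\ref{thm:slashing})
\[
\alpha G\xmin\;\le\;\CoC\;\le\;\alpha G\xmin+O(\text{holdings of one party of power }\nu).
\]
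Two features of the contract are needed for this: offers are private, and the
escrow is pooled. If either is dropped and power is dispersed, a good equilibrium
survives up to a budget of roughly $\alpha G\xmax$ (Theorem~\ref{thm:restricted}).
That result extends the guarantee of~\cite{KKZ24} to two broad classes of
contracts, and Theorem~\ref{thm:slashing} shows that it does not extend to all.

Section~\ref{sec:optimal} asks whether another counterincentive does better. We
allow any rule that maps the set of offenders to non-negative balances and never
rewards offending. A single contract, which does not depend on the rule, works
against all of them and tolerates parties that refuse bribes
(Theorem~\ref{thm:universal}). Let $\Vmin$ bound the parties' total wealth after an
attack. When all parties are rational and the largest power tends to zero, the
best rule makes an almost certain attack cost $\frac{\alpha}{1-\alpha}\Vmin$.
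Giving all forfeited wealth to the honest parties attains this value
(Corollary~\ref{cor:minimax}).

All proofs are in Appendix~\ref{app:proofs}.

\section{Related work}\label{sec:related}

\subsubsection*{Bribing}

Bonneau~\cite{Bonneau16} introduced bribing attacks on blockchain consensus. The
$P+\epsilon$ attack~\cite{Buterin15} and Dal B\'o's bribes for pivotal
voters~\cite{DalBo07} cost almost nothing in equilibrium, but rest on large
promises outside it. Newman~\cite{Newman23} showed that small miners are cheap to
corrupt because they are rarely pivotal. He also considered slashing with a total
price collapse, our case $\xmin=0$, and argued that there the attack remains
expensive. Zhang et al.~\cite{ZBMEF23} coordinate an attack through a contract
with which participants post deposits, and Chung and Liu-Zhang~\cite{CL26} study
the coordination of risk-free equivocation. In our setting, no party can commit to
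an action and every infraction is slashed, whether or not the attack succeeds.

\subsubsection*{Accountability and Slashing}

Deb, Raynor and Kannan~\cite{DRK24} obtain a cost of corruption of one third of the
stake when honest deposits keep their value, which is our case $\xmin=\xmax$.
Budish, Lewis-Pye and Roughgarden~\cite{BLR24} determine when a protocol can carry
out slashing at all; we assume that it always can. Mouallem et
al.~\cite{MBEJ26} show that passing penalties on to honest nodes yields quadratic
bribery resistance when an attack needs every node. The optimal rule of
Section~\ref{sec:optimal} is the threshold version of theirs, and
Lemma~\ref{lem:accounting} is the same kind of accounting as their lower bound.
Our contribution there is the matching attack against every rule.

\subsubsection*{Unique Implementation}

Monderer and Tennenholtz~\cite{MT04} make any pure Nash equilibrium dominant at no
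realized cost, with no limit on unrealized promises. Segal~\cite{Segal03} and
Winter~\cite{Winter04} remove unwanted equilibria by ranking the agents. Halac,
Kremer and Winter~\cite{HKW20} do so under a budget that binds off the path. Halac,
Lipnowski and Rappoport~\cite{HLR21} lower the cost by keeping ranks private, and
Morris, Oyama and Takahashi~\cite{MOT24} characterize what private information
achieves in binary-action supermodular games. Shen and Zou~\cite{SZ18} obtain
vanishing expected costs in a global game by screening agents.

Our construction combines two known ideas. One is contagion along private
signals~\cite{Rubinstein89,CvD93}. The other is to reuse a small incentive by
directing it at the first deviation in a fixed order. Abreu and
Matsushima~\cite{AM92} do this with fines, and Chassang, Del Carpio and
Kapon~\cite{CDK22} with limited enforcement capacity. A briber cannot fine anyone,
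and must instead compensate many compliant parties who all lose money in the same
outcome. To our knowledge, it is new that this can be done with a budget
independent of their number. The proof of Theorem~\ref{thm:restricted}(2) uses the
potential-maximizer argument of Ui~\cite{Ui01}.

\section{Framework and Preliminaries}\label{sec:prelim}

We use the game of~\cite{KKZ24}, reduced to the choice between following the
protocol and performing the infraction. As in that work, an infraction does not
change a party's expected block rewards. We omit events of negligible probability.

\subsection{The Ledger Game}

There are $n$ parties. Party $i$ has power $\mu_i>0$, where $\sum_i\mu_i=1$, and
we write $\mu(A)=\sum_{i\in A}\mu_i$. Let $A$ be the set of parties that perform the
infraction. The attack \emph{succeeds} if $\mu(A)\ge\alpha$, where
$\alpha\in(0,1)$. The exchange rate $X(A)$ is then $\xmin$, and otherwise $\xmax$,
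with $0\le\xmin\le\xmax$.

Party $i$ has a deposit of $\mu_iG$ tokens, which it forfeits if $i\in A$. The
same term models dilution, with $G$ the newly issued tokens. It also has $\mu_iH$
other tokens, namely its free stake and expected block rewards. Before bribes, its
utility is
\begin{equation}\label{eq:utility}
u_i(A)=\mu_i\cdot X(A)\cdot\big(H+G\cdot\one[i\notin A]\big).
\end{equation}

\subsection{The Cost of an Infraction}

The cost of the infraction to $i$ is $c_i(A)=u_i(A\setminus\{i\})-u_i(A\cup\{i\})$.
Let
\[
\cmin=G\xmin,\qquad \cmax=G\xmax+H(\xmax-\xmin),
\]
and assume $\cmax>0$. Then
\begin{equation}\label{eq:cost}
\begin{aligned}
c_i(A)&=\mu_i\cmin &&\text{if }\mu(A\setminus\{i\})\ge\alpha,\\
\mu_iG\xmax\le c_i(A)&\le\mu_i\cmax &&\text{otherwise.}
\end{aligned}
\end{equation}
Note that $\mu_i\cmax$ is at most the pre-attack value of $i$'s holdings.

\section{Formal Model of Bribing Contracts}\label{sec:model}

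\subsection{Contracts and Budgets}

The next definition applies to any finite game. In the ledger game, we identify an
action profile $a$ with the set $A$.

\begin{definition}
A \emph{contract} consists of a random state $\omega$ with finite support, a signal
$s_i(\omega)$ for each party, and payments $b_i(\omega,a)\ge0$. It has
\emph{budget} $B$ if $\sum_ib_i(\omega,a)\le B$ for all $\omega$ and all $a$.
\end{definition}

The contract is common knowledge. Each party sees only its own signal, all parties
act simultaneously, and $i$ receives $u_i(a)+b_i(\omega,a)$. We treat the lottery,
the private delivery and the payout as an ideal functionality. An
\emph{equilibrium} is a Bayes--Nash equilibrium, possibly mixed, of this finite
game.

We also use a weaker assumption on behavior. An action is \emph{eliminated} at a
signal if another action has strictly higher conditional expected utility against
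all pure strategies of the other parties that use only surviving actions. Repeating
this step is \emph{iterated strict dominance}. No equilibrium uses an eliminated
action.

\subsection{Cost of Corruption}

\begin{definition}
The \emph{cost of corruption} $\CoC$ is the infimum of the budgets of contracts
under which the attack succeeds with probability $1$ in every equilibrium.
\end{definition}

A party can always stay honest, so in equilibrium the bribes cover the expected cost
of the infractions that take place.

\begin{lemma}\label{lem:accounting}
For any utilities $u_i(A)$, every equilibrium of a contract with budget $B$
satisfies $B\ge E\big[\sum_{i\in A}c_i(A)\big]$.
\end{lemma}

The lemma only restricts outcomes that occur in equilibrium. The question is how
much more it takes to rule out all the others.

\section{Leveraged Bribing}\label{sec:leverage}

In this section, the game is any finite game with at least two actions per party.
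The adversary selects a set $T$ of parties and a target action $a_i^*$ for each
$i\in T$. A party \emph{complies} if it plays its target and \emph{deviates}
otherwise. We extend the notion of cost by
\[
c_i(a_{-i})=\max_{a_i\ne a_i^*}u_i(a_i,a_{-i})-u_i(a_i^*,a_{-i}).
\]

\subsection{The Contract}\label{subsec:contract}

The idea is to give each party a private ticket, pair the parties in secret, and
award the whole escrow to the partner of the first party that deviates. A party that
fears many deviators should then also expect, with good probability, to be paired
with one of them.

To handle unequal powers, $T$ is split into blocks $T_1,\dots,T_L$, with $L\ge2$.
Each $i\in T$ has a share $r_i>0$, and the shares in each block sum to $1$. On a
first reading, one may take every block to be a single party. The other parameters
are amounts $0\le p_0\le p$, $f_i\ge0$ and $\eps>0$, and an integer $K\ge2$.

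\paragraph{Lottery.}
Draw, independently and in secret:
\begin{itemize}
\item a \emph{depth} $d$, uniform in $\{1,\dots,K\}$;
\item a uniformly random pairing of the blocks, with one block left alone if $L$
is odd;
\item a \emph{representative} of each block, which is $i$ with probability $r_i$.
\end{itemize}

\paragraph{Signals.}
Each block gets a \emph{ticket} in $\{1,\dots,L\}^{K+1}$, which is the signal of all
its members. The digits are uniformly random, subject to three constraints:
\begin{itemize}
\item all tickets have the same first $d-1$ digits;
\item two tickets have the same $d$-th digit exactly when their blocks are paired;
\item the tickets of paired blocks differ in digit $d+1$.
\end{itemize}
Parties outside $T$ receive no information.

\paragraph{Payments.}
Every complying $i\in T$ receives $f_i+\eps/|T|$. If all representatives comply,
each of them also receives $p_0$. Otherwise, order the pairs by their $d$-th digit and
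take the first pair, if any, in which a representative deviates. If the other
representative of that pair complies, it receives the \emph{prize} $Lp$. Nothing else
is paid.

\subsection{Unique Outcome}

The contract pays at most one prize. Nevertheless, Theorem~\ref{thm:leverage} shows
that it works as if every party were compensated for every deviator.

To see why, order the tickets lexicographically and suppose that parties are known
to comply on all tickets before $s$. At depth $d$, the holder of $s$ is exposed to
about $L$ tickets that first differ from $s$ at digit $d$. At depth $d-1$, its
partner's ticket has exactly that distribution. If the partner deviates, the holder
wins the prize, because all earlier pairs comply. The holder cannot tell the two
depths apart, so the prize at depth $d-1$ pays for the exposure at depth $d$. Only
depth $1$ is left uncovered, and it has probability $1/K$. Hence, parties comply on
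$s$ as well.

For $i\in T_g$, let $y_i(a_{-i})$ be the sum of the shares $r_j$ of the deviating
parties $j\in T\setminus T_g$.

\begin{theorem}\label{thm:leverage}
Suppose that:
\begin{itemize}
\item the blocks, shares, targets and amounts $p_0,p,f_i$ are as above;
\item for every $i\in T$ and every $a_{-i}$,
\begin{equation}\label{eq:hyp}
c_i(a_{-i})\le f_i+r_i\cdot\max\{p_0,\;p\cdot y_i(a_{-i})\};
\end{equation}
\item $\eps>0$ and $K>1+C|T|/\eps$, where $C\ge0$ is an upper bound on all costs.
\end{itemize}
Then:
\begin{enumerate}
\item The contract has budget $\sum_{i\in T}f_i+Lp+\eps$.
\item For every $i\in T$ and every ticket, only $a_i^*$ survives iterated strict
dominance.
\item In every equilibrium, the contract pays $\sum_{i\in T}f_i+Lp_0+\eps$.
\end{enumerate}
\end{theorem}

Call a game \emph{$\lambda$-Lipschitz}~\cite{AS13} if a change in one party's
action changes any other party's utility by at most $\lambda$. Large games typically
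have $\lambda=O(1/n)$. For these, the next result gives a total budget that does not
grow with the number of parties.

\begin{corollary}\label{cor:lipschitz}
Let $a^*$ be a pure Nash equilibrium of a finite $\lambda$-Lipschitz game with
$n\ge2$ parties, and let $\eps>0$. There is a contract with budget $2\lambda n+\eps$
under which only $a^*$ survives iterated strict dominance, and which pays $\eps$ at
$a^*$. For some such games and equilibria, no budget of at most $2\lambda(n-1)$
makes $a^*$ the only equilibrium outcome.
\end{corollary}

\section{Slashing Under Leveraged Bribing}\label{sec:slashing}

\subsection{Bounds on the Cost of Corruption}

We return to the ledger game, with the infraction as the target. The adversary
addresses a set of parties with somewhat more power than $\alpha$. The attack can
then fail only if several of them deviate, and this is when the right side of
Eq.~\eqref{eq:hyp} is large. In all other cases, it suffices to refund a devalued
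deposit. The upper bound depends only on the small parties, so the presence of very
large ones does not help the ledger.

\begin{theorem}\label{thm:slashing}
Suppose that:
\begin{itemize}
\item utilities follow Eq.~\eqref{eq:utility};
\item $\nu_\alpha$ is the least number such that the parties of power at most
$\nu_\alpha$ hold total power at least $\alpha$.
\end{itemize}
Then:
\begin{enumerate}
\item $\CoC\ge\max\{\alpha G\xmin,\;\nu_\alpha G\xmax\}$.
\item If the parties of power at most $\nu$ hold total power at least
$\alpha+\gamma$, where $0<3\nu\le\gamma$, then
\[
\CoC\le\alpha G\xmin+\frac{4\nu}{\gamma}\cdot\cmax .
\]
\item If all powers equal $1/n$ and $t=\lceil\alpha n\rceil<n$, then for every integer
$m$ with $t<m\le n$,
\[
\CoC\le\frac mn\cdot\max\Big\{G\xmin,\;\frac{\cmax}{m-t}\Big\}.
\]
\end{enumerate}
Any budget above the bound in (2) or (3) admits a contract under which the attack
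succeeds in every outcome of iterated strict dominance. If $\xmin=0$, that contract
can be chosen to pay an arbitrarily small amount in equilibrium.
\end{theorem}

For equal powers and $\xmin=0$, the theorem gives
\[
\frac{G\xmax}{n}\;\le\;\CoC\;\le\;\frac{(G+H)\xmax}{n-t}.
\]
The left side is one party's deposit. For $\alpha=1/3$ and large $n$, the right side
is about $1.5$ times one party's holdings. So, for a fixed total stake, spreading it
among more parties makes the attack cheaper.

\subsubsection*{Bribing Budget Evaluation}

Table~\ref{tab:budget} evaluates the bounds for deposits worth \$64.6B, the Ethereum
figure reported in~\cite{KKZ24}. It assumes $1000$ equal and independent parties and
$H=0$. The table illustrates the theorem and is not an estimate for Ethereum, whose
stake is unevenly distributed and whose price response to an attack is unknown.

\begin{table}[ht]
\centering\def\arraystretch{1.3}
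\begin{tabular}{|c|c|c|c|c|}
\hline
$\xmin/\xmax$ & $\alpha G\xmax$ & \textbf{Lower bound on} $\CoC$ &
\textbf{Upper bound on} $\CoC$ & $m$\\ \hline
$0.5$ & \$21.5B & \$10.76B & \$10.86B & $336$\\ \hline
$0.1$ & \$21.5B & \$2.15B & \$2.23B & $344$\\ \hline
$0.01$ & \$21.5B & \$215M & \$281M & $434$\\ \hline
$0$ & \$21.5B & \$64.6M & \$97M & $1000$\\ \hline
\end{tabular}
\caption{The budget bound of~\cite{KKZ24}, compared with
Theorem~\ref{thm:slashing}(1) and (3), for $\alpha=1/3$.}
\label{tab:budget}
\end{table}

\subsection{Public and Earmarked Contracts}

We now identify contracts against which the larger figure is correct.

\begin{definition}
A contract is \emph{public} if all parties receive the same signal. It is
\emph{earmarked} with budget $B$ if there are amounts $\beta_i(\omega)$ with
$b_i(\omega,a)\le\beta_i(\omega)$ and $\sum_i\beta_i(\omega)\le B$, for all $i$,
$\omega$ and $a$.
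\end{definition}

The $P+\epsilon$ attack is public. The guided and effective bribes of~\cite{KKZ24}
are earmarked, and remain so if their amounts are random and secret. In both classes,
payments may depend arbitrarily on everybody's actions.

\begin{theorem}\label{thm:restricted}
Suppose that:
\begin{itemize}
\item utilities follow Eq.~\eqref{eq:utility}, with $G\xmax>0$;
\item every party has power at most $\nu$;
\item $0<\xi<\alpha$ and $\rho=e^{-2\xi^2/\nu}$.
\end{itemize}
Then:
\begin{enumerate}
\item Every public contract with budget $B<(\alpha-\xi)(1-\rho)G\xmax$ has an
equilibrium where the attack succeeds with probability at most $\rho$.
\item Every earmarked contract with budget $B$ has an equilibrium where the attack
succeeds with probability at most $B/(\alpha G\xmax)$.
\end{enumerate}
\end{theorem}

Thus, for equal powers and $\xmin=0$, private signals and a pooled escrow each leave
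the cost at $\Omega(n)$ deposits. Together, they reduce it to the holdings of $O(1)$
parties.

\section{Optimal Counterincentives Under Leveraged Bribing}\label{sec:optimal}

A designer might respond by changing the penalties. They could grow with the number
of offenders, be passed on to honest parties, or fund a jackpot for one of them. The
next definition covers all these options.

\begin{definition}\label{def:counter}
Let $0\le\Vmin\le\Vmax$, with $\Vmax>0$. A \emph{counterincentive} is a family of
utilities $u_i(A)\ge0$ such that, for all $i$ and $A$:
\begin{enumerate}
\item $c_i(A)\ge0$, so an infraction is never rewarded;
\item $\sum_ju_j(A)\le\Vmax$, and $\sum_ju_j(A)\le\Vmin$ if $\mu(A)\ge\alpha$.
\end{enumerate}
\end{definition}

If a rule distributes at most $W$ tokens among the parties, newly issued ones
included, we can take $\Vmax=W\xmax$ and $\Vmin=W\xmin$. Collateral whose value is
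unaffected by the attack adds to both numbers.

\subsection{A Contract Against All Counterincentives}\label{subsec:universal}

Theorem~\ref{thm:leverage} is not enough here. A jackpot can make a single party's
cost as large as $\Vmax$, and a single party that never complies breaks the
induction. We make two changes. First, we replace pairs by larger buckets, and award
the prize to the first bucket where compliance is too low. Second, we secretly excuse
a few random parties from the infraction. Every party is then sometimes honest, which
bounds what the parties can expect, on average, from a jackpot.

Let $T$ be the set of parties of power at most $\nu$. Given $\gamma$ and $\xi$, set
\begin{gather*}
D=\Big\lfloor\frac{\xi^2}{12\nu\ln(1/\nu)}\Big\rfloor,\qquad
J=\frac{2\Vmax}{\xi^4},\qquad
F=\frac{\alpha+4\xi}{\gamma-4\xi}\big((1+2\xi)\Vmin+3\nu\Vmax\big).
\end{gather*}
Choose $K\ge1$ with $\xi^{2K}\le\xi\nu$, and let $\lambda_d=\xi^{2(K-d)}$.

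\paragraph{Lottery and signals.}
Draw a depth $d\in\{0,\dots,K\}$ with probability proportional to $\lambda_d$, and a
uniform \emph{node} $v\in\{1,\dots,D\}^d$. Independently, each party of $T$ is told
that it is \emph{excused}, with probability $\xi$. Otherwise, it gets a ticket that
is uniform among the strings of $\{1,\dots,D\}^K$ with prefix $v$.

\paragraph{Payments.}
An excused party $i$ receives $\mu_i\nu\Vmax$ if it is honest. Let $I$ be the set of
ticket holders that perform the infraction. They share $F$ in proportion to their
power. If $d<K$, split $I$ into $D$ buckets according to digit $d+1$. Call a bucket
\emph{weak} if its power is less than $(\alpha+2\xi)/D$. Each member $i$ of the first
weak bucket, if there is one, also receives $\mu_iJ$. Nothing else is paid.

\begin{theorem}\label{thm:universal}
Suppose that:
\begin{itemize}
\item $0<5\xi\le\gamma\le1-\alpha$, $0<\nu\le1/e$ and $12\nu\ln(1/\nu)\le\xi^2$;
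\item the utilities are any counterincentive with bounds $\Vmin,\Vmax$;
\item the parties in some set $T^*\subseteq T$ with $\mu(T^*)\ge\alpha+\gamma$ play
best responses, and every other party follows an arbitrary randomized strategy based
on its own signal.
\end{itemize}
Then:
\begin{enumerate}
\item The contract, which depends neither on the counterincentive nor on $T^*$, has
budget
\[
\frac{(\alpha+4\xi)(1+2\xi)}{\gamma-4\xi}\cdot\Vmin+
\frac{50\,\nu\ln(1/\nu)}{\xi^6}\cdot\Vmax .
\]
\item The attack succeeds with probability at least $1-e^{-18\xi^2/\nu}$.
\end{enumerate}
\end{theorem}

The constants are large, so the theorem is mainly of asymptotic interest. It is also a
statement about all equilibria, and we do not claim that iterated dominance suffices.
For $\Vmin=0$ and fixed $\gamma$, it says that no counterincentive withstands a budget
of $O(\nu\log(1/\nu))\cdot\Vmax$.

\subsection{The Best Counterincentive}

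Let $V(A)$ be $\Vmin$ if $\mu(A)\ge\alpha$, and $\Vmax$ otherwise. Under \emph{full
redistribution}, an offender gets nothing and an honest party $i$ gets
$u_i(A)=V(A)\mu_i/(1-\mu(A))$. This simple rule is asymptotically optimal.

\begin{corollary}\label{cor:minimax}
Fix $\alpha,\Vmin,\Vmax$. Suppose that all parties are rational and that the largest
power is $\nu$. Let $B^*$ be the supremum, over all counterincentives, of the infimum
budget with which the attack succeeds with probability at least $1-\nu$ in every
equilibrium. Then, as $\nu\to0$,
\[
B^*\longrightarrow\frac{\alpha}{1-\alpha}\cdot\Vmin ,
\]
and full redistribution attains this limit.
\end{corollary}

For $\alpha=1/3$, the limit is half of the parties' post-attack wealth. It does not
depend on $\Vmax$.

\section{Conclusion}

Against a briber that can make private offers from a pooled escrow, slashing provides
security equal to the post-attack value of a threshold share of the deposits, up to a
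few small parties' holdings. With dispersed power, no counterincentive in the sense
of Definition~\ref{def:counter} provides asymptotically more than
$\frac{\alpha}{1-\alpha}$ times the parties' post-attack wealth. In this model, a price
drop after an attack weakens the ledger, and what protects it is collateral that keeps
its value.

Several questions remain.

First, our contracts rely on parties not comparing their tickets. In particular, the
adversary has to treat all keys of one operator as a single party.
Theorem~\ref{thm:restricted} shows that making all signals public restores the good
equilibrium when power is dispersed. We do not know whether unverifiable communication
does so against every contract. That would be a defense of a different kind from the
ones considered here.

Second, the proofs use risk neutrality, exact best responses and a long chain of
reasoning, with one step for each ticket. It would be useful to know how the budget
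grows when that chain must be short.

Finally, our counterincentives see only the set of offenders. Mechanisms with further
actions, such as reporting an offer before the attack, are outside
Definition~\ref{def:counter}.

\appendix
\section{Proofs}\label{app:proofs}

We use two standard tail bounds. Let $Z$ be a sum of independent random variables
$Z_i\in[0,\mu_i]$, where $\mu_i\le\nu$ and $\sum_i\mu_i\le1$, and let $\delta>0$. Each
of $\Pr[Z\ge E[Z]+\delta]$ and $\Pr[Z\le E[Z]-\delta]$ is at most
\[
\exp\Big(-\frac{2\delta^2}{\nu}\Big)\quad\text{(Hoeffding)},\qquad\text{and at most}\qquad
\exp\Big(-\frac{\delta^2}{\nu(2E[Z]+\delta)}\Big)\quad\text{(Chernoff)}.
\]

\subsection{Bribing Contracts}

\begin{proof}[Proof of Lemma~\ref{lem:accounting}]
By always being honest, party $i$ would get at least $E[u_i(A\setminus\{i\})]$, since
payments are non-negative. In equilibrium it gets no less, so
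\[
E[b_i]\ge E[u_i(A\setminus\{i\})-u_i(A)]=E\big[\one[i\in A]\cdot c_i(A)\big].
\]
Sum over $i$.
\end{proof}

\subsection{Leveraged Bribing}

\begin{proof}[Proof of Theorem~\ref{thm:leverage}]
The payments to representatives total $Lp_0$, $Lp$ or $0$, which gives (1). Claim (3)
follows from (2). We prove (2) by induction on tickets, in lexicographic order.

Fix a ticket $s$ and a party $i\in T_g$. Fix pure strategies of the other parties under
which every member of $T$ complies on every ticket before $s$. All expectations below are
conditional on $i$'s ticket being $s$. A deviating party is paid nothing. So it suffices
to show $E[b_i-c_i]>0$, where $b_i$ is the payment to $i$ if it complies.

\emph{Beliefs.} Given the depth, the pairing and the representatives, each ticket is
uniform. Hence, conditioning on $s$ does not change their joint distribution. Given also
these three, the ticket of another block is uniform among the strings that first differ
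from $s$ at digit $d+1$, if that block is paired with $T_g$, and at digit $d$ otherwise.
A given block is paired with $T_g$ with probability $\theta$, which is $1/(L-1)$ for even
$L$ and $1/L$ for odd $L$. In both cases, $(L-1)\theta\ge1-\theta$.

Let $Q$ be the number of blocks other than $T_g$ whose representative deviates. Let
$Y=1$ if $T_g$ is paired with such a block, and $Y=0$ otherwise. For $1\le k\le K+1$, let
\[
e_k=\sum_{j\in T\setminus T_g}r_j\cdot
\Pr\big[\,j\text{ deviates on a uniform ticket that first differs from $s$ at digit }k\,\big].
\]
Then $E[Y\mid d=k]=\theta e_{k+1}$ and $E[Q-Y\mid d=k]=(1-\theta)e_k$. Therefore, for
$2\le k\le K$,
\begin{equation}\label{eq:shift}
(L-1)\cdot E[Y\mid d=k-1]\;\ge\;E[Q-Y\mid d=k].
\end{equation}

\emph{Payments.} Party $i$ represents its block with probability $r_i$, independently of
$(d,Q,Y)$. Suppose that it does, and that it complies. If $Q=0$, it receives $p_0$. Every
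pair with a smaller $d$-th digit holds tickets before $s$, and so complies. Hence, if
$Y=1$, party $i$ wins the prize. Writing $\eps'=\eps/|T|$, we get
\[
E[b_i\mid d=k]=f_i+\eps'+r_i\cdot E\big[p_0\one[Q=0]+LpY\mid d=k\big].
\]
Split $LpY$ into $pY$ and $(L-1)pY$. Sum over $k$, and apply Eq.~\eqref{eq:shift} to the
second part:
\begin{align*}
\sum_{k=1}^KE\big[p_0\one[Q=0]+LpY\mid d=k\big]
&\ge\sum_{k=2}^KE\big[p_0\one[Q=0]+pY+p(Q-Y)\mid d=k\big]\\
&=\sum_{k=2}^KE\big[\max\{p_0,pQ\}\mid d=k\big]\\
&\ge\sum_{k=2}^KE\big[\max\{p_0,p\,y_i\}\mid d=k\big].
\end{align*}
The equality holds because $Q$ is an integer and $p_0\le p$. The last step is Jensen's
inequality: the representatives are independent of the depth and the actions, so the mean
of $Q$ given these is $y_i$.

\emph{Conclusion.} By Eq.~\eqref{eq:hyp},
\[
\sum_{k=1}^KE[b_i\mid d=k]\ge(K-1)\eps'+\sum_{k=2}^KE[c_i\mid d=k].
\]
As $E[c_i\mid d=1]\le C$, we obtain $K\cdot E[b_i-c_i]\ge(K-1)\eps'-C>0$. So all
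deviations are eliminated at $s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lipschitz}]
Make each party a block, so that $y_i$ is the number of other parties that deviate from
$a^*$. We have $c_i(a^*_{-i})\le0$, and each deviator raises $c_i$ by at most $2\lambda$.
Apply Theorem~\ref{thm:leverage} with $p=2\lambda$ and $p_0=f_i=0$.

For the lower bound, give each party two actions. Let its utility be $-\lambda y_i$ if it
complies and $\lambda y_i$ if it deviates. This game is $\lambda$-Lipschitz, and $a^*$ is a
Nash equilibrium. If everybody else deviates, complying costs $2\lambda(n-1)$. So, under
any contract with at most that budget, deviating on every signal is an equilibrium.
\end{proof}

\subsection{Slashing}

\begin{proof}[Proof of Theorem~\ref{thm:slashing}]
\emph{(1).} By Eq.~\eqref{eq:cost}, $c_i(A)\ge\mu_iG\xmin$ always. If the attack succeeds
with probability $1$, Lemma~\ref{lem:accounting} gives $B\ge\alpha G\xmin$.

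Now let $B\le\nu_\alpha G\xmax$. Force the parties of power at least $\nu_\alpha$ to be
honest, and take an equilibrium among the rest. The rest hold power less than $\alpha$, so
the attack never succeeds. An infraction would cost a forced party at least
$\nu_\alpha G\xmax\ge B$. Hence, this is an equilibrium of the unrestricted game.

\medskip\noindent\emph{(2).} Group the parties of power at most $\nu$ into blocks as
follows. A party of power at least $\nu/2$ is a block. The others are collected greedily,
closing a block once its power reaches $\nu/2$. Each block has power in $[\nu/2,\nu]$, and
less than $\nu/2$ is left over. Let
\[
\sigma=\min\{2\nu\cmax/\cmin,\;\gamma/2\},
\]
where $\sigma=\gamma/2$ if $\cmin=0$. Since $3\nu\le\gamma$, the blocks have total power at
least $\alpha+\gamma-\nu/2\ge\alpha+\nu+\sigma$. Add blocks to $T$ until $M=\mu(T)$ reaches
$\alpha+\nu+\sigma$. Then $M\le\alpha+2\nu+\sigma$ and $L\ge2$. For $i\in T_g$, with
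$w_g=\mu(T_g)$, set
\[
r_i=\mu_i/w_g,\qquad p_0=p=\cmax\nu^2/\sigma,\qquad f_i=r_i\cdot\max\{0,\;w_g\cmin-p\}.
\]

We check Eq.~\eqref{eq:hyp}. If $\mu(A\setminus\{i\})\ge\alpha$, then
$c_i=r_iw_g\cmin\le f_i+r_ip_0$. Otherwise, the honest parties in $T\setminus T_g$ have
power more than $M-\nu-\alpha\ge\sigma$. Every share satisfies $r_j\ge\mu_j/\nu$, so
$y_i\ge\sigma/\nu$ and
\[
r_i\,p\,y_i\ge\frac{\mu_i}{\nu}\cdot\frac{\cmax\nu^2}{\sigma}\cdot\frac{\sigma}{\nu}
=\mu_i\cmax\ge c_i .
\]
By Theorem~\ref{thm:leverage}, all of $T$ performs the infraction, and the attack succeeds.

Apart from $\eps$, the budget is $\sum_g\max\{w_g\cmin,p\}$. Both terms in the maximum are
at most $w_g\cdot2\nu\cmax/\sigma$, so the sum is at most $2\nu\cmax M/\sigma$. If
$\sigma=\gamma/2$, this is at most $4\nu\cmax/\gamma$. Otherwise, it equals
\[
M\cmin\le\alpha\cmin+2\nu\cmin+2\nu\cmax\le\alpha G\xmin+4\nu\cmax/\gamma .
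\]

\medskip\noindent\emph{(3).} Take $m$ parties as singleton blocks, with $f_i=0$ and
$p_0=p=\frac1n\max\{\cmin,\cmax/(m-t)\}$. If at least $t$ other parties perform the
infraction, then $c_i=\cmin/n\le p_0$. Otherwise, $y_i\ge(m-1)-(t-1)=m-t$, so
$c_i\le\cmax/n\le p\,y_i$. Theorem~\ref{thm:leverage} applies, with budget $mp+\eps$.

Finally, let $\xmin=0$. In both constructions $f_i=0$, and Eq.~\eqref{eq:hyp} also holds
with $p_0=0$. The payment in equilibrium is then $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restricted}]
\emph{(1).} It suffices to find an equilibrium for each value of the public signal. Fix
one, and let $b_i(A)$ be the conditional expected payments. They also sum to at most $B$.
For $q\in[0,1]^n$, let each party $i$ join $A$ independently with probability $q_i$, and let
\[
\Delta_i(q)=E\big[b_i(A\cup\{i\})-b_i(A\setminus\{i\})-c_i(A)\big]
\]
be its gain from the infraction. Let
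$\mathcal K=\{q\in[0,1]^n:\sum_i\mu_iq_i\le\alpha-\xi\}$. By Brouwer's theorem, the map
that sends $q$ to the Euclidean projection of $q+\Delta(q)$ onto $\mathcal K$ has a fixed
point $q$. This point maximizes the linear function
$q'\mapsto\langle\Delta(q),q'\rangle$ over $\mathcal K$.

By Hoeffding's bound, the attack succeeds under $q$ with probability at most $\rho$. So
$E[c_i(A)]\ge(1-\rho)\mu_iG\xmax$. Moreover,
$\sum_iq_iE[b_i(A\cup\{i\})]=E[\sum_{i\in A}b_i(A)]\le B$. Since $0\in\mathcal K$,
\[
0\le\langle\Delta(q),q\rangle\le B-(1-\rho)G\xmax\sum_i\mu_iq_i .
\]
The assumption on $B$ gives $\sum_i\mu_iq_i<\alpha-\xi$. The constraint is therefore slack,
and $q$ maximizes the same linear function over all of $[0,1]^n$. That is, $q$ is a Nash
equilibrium.

\medskip\noindent\emph{(2).} Let $\Phi(A)=G\xmax\cdot\min\{\mu(A),\alpha\}$ and
$\phi_i(A)=\Phi(A\cup\{i\})-\Phi(A\setminus\{i\})$. By Eq.~\eqref{eq:cost},
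$\phi_i(A)\le c_i(A)$. By concavity, $\phi_i(A)$ does not increase when $A$ grows.

Take a pure strategy profile, with random set of offenders $\bar A$, that maximizes
\[
E\Big[\sum_{i\in\bar A}\beta_i(\omega)-\Phi(\bar A)\Big].
\]
The all-honest profile gives $0$. Hence,
$\alpha G\xmax\cdot\Pr[\mu(\bar A)\ge\alpha]\le E[\Phi(\bar A)]\le B$.

Call a pair $(i,s)$ \emph{frozen} if $i$ is honest on signal $s$ in this profile. By
maximality, $E[\beta_i-\phi_i(\bar A)\mid s_i=s]\le0$ for such a pair. Force all frozen
pairs to be honest, and take an equilibrium of the restricted game. Its set of offenders
satisfies $A\subseteq\bar A$ always. The gain of a frozen pair from an infraction is at most
\[
E[\beta_i-c_i(A)\mid s_i=s]\le E[\beta_i-\phi_i(A)\mid s_i=s]
\le E[\beta_i-\phi_i(\bar A)\mid s_i=s]\le0 .
\]
So this is an equilibrium of the unrestricted game, and
$\Pr[\mu(A)\ge\alpha]\le B/(\alpha G\xmax)$.
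\end{proof}

\subsection{Optimal Counterincentives}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
The assumptions give $\xi\le1/5$, $\alpha+4\xi\le1$ and $\gamma-4\xi\ge\xi$. They also give
\begin{equation}\label{eq:params}
D\ge\frac{\xi^2}{24\nu\ln(1/\nu)},\qquad \nu\le D\nu\le\frac{\xi^2}{12},\qquad
e^{-2\xi^2/\nu}\le e^{-\xi^2/(12D\nu)}\le\nu .
\end{equation}

\noindent\emph{(1).} A weak bucket has power less than $1/D$, so the total payment is at
most $F+J/D+\nu\Vmax$. Here $J/D\le48\xi^{-6}\nu\ln(1/\nu)\Vmax$. The remaining terms in
$\Vmax$ add up to at most $(3/\xi+1)\nu\Vmax\le\xi^{-6}\nu\Vmax$.

\medskip\noindent\emph{(2).} Fix the strategies. A party of $T^*$ is honest when excused,
because $c_i\ge0$ and it is paid for honesty. Let $q_i(s)$ be the probability that $i$
performs the infraction on ticket $s$. Write $E_v$ and $\Pr_v$ for conditioning on the node
$v$. Given $v$, the parties' signals and actions are independent. Let $z(v)=E_v[\mu(I)]$.
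For a ticket $s$, viewed as a node of depth $K$, we have
$z(s)=(1-\xi)\sum_{i\in T}\mu_iq_i(s)$. In general, $z(v)$ is the average of $z(s)$ over the
tickets with prefix $v$.

We claim that $z(s)\ge\alpha+3\xi$ for every ticket $s$. The same then holds at every node,
and Hoeffding's bound proves (2).

Suppose not, and let $s$ be the lexicographically first ticket with $z(s)<\alpha+3\xi$. Let
$v_0,\dots,v_K=s$ be its prefixes. A holder of $s$ believes that the node is $v_d$ with
probability proportional to $\lambda_d$. Let
\[
U=\{d\in\{1,\dots,K\}:z(v_d)<\alpha+\xi\},\qquad \eta_i=1-q_i(s),\qquad
h=\sum_{i\in T^*}\mu_i\eta_i .
\]
Since $\sum_{i\in T}\mu_iq_i(s)\le z(s)+\xi<\alpha+4\xi$, we have $h>\gamma-4\xi\ge\xi$.

Let $P_i(d)$ be the expected payment to $i$ at node $v_d$, if it holds $s$ and performs the
infraction. Let $C_i(d)=E_{v_d}[c_i(A)]$. By independence, this is also its expected cost at
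$v_d$ given that it holds $s$. If $i\in T^*$ and $\eta_i>0$, then honesty is a best response
on $s$. Hence,
\begin{equation}\label{eq:br}
\sum_{i\in T^*}\eta_i\sum_{d=0}^K\lambda_dP_i(d)\;\le\;
\sum_{i\in T^*}\eta_i\sum_{d=0}^K\lambda_dC_i(d).
\end{equation}
We bound both sides and reach a contradiction.

\emph{Costs.} Utilities are non-negative, so $C_i(d)\le E_{v_d}[u_i(A\setminus\{i\})]$. By
independence,
\[
\Pr\nolimits_{v_d}[i\notin A]\cdot C_i(d)\le E_{v_d}\big[u_i(A)\one[i\notin A]\big]
\le E_{v_d}[u_i(A)].
\]
For $i\in T^*$, the probability on the left is at least $\xi$ for every $d$, and at least
$\eta_i$ for $d=K$. Put $\kappa_K=1$, and $\kappa_d=1/\xi$ for $d<K$. Summing over $i$ and
using Definition~\ref{def:counter},
\[
\sum_{i\in T^*}\eta_iC_i(d)\le\kappa_d\big(\Vmin+\Vmax\Pr\nolimits_{v_d}[\mu(A)<\alpha]\big).
\]
If $d\ge1$ and $d\notin U$, the last probability is at most $\nu$, by Hoeffding's bound and
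Eq.~\eqref{eq:params}. Also, $\sum_d\kappa_d\lambda_d\le1+\xi/(1-\xi^2)\le1+2\xi$ and
$\kappa_0\lambda_0\le\nu$. So the right side of Eq.~\eqref{eq:br} is at most
\begin{equation}\label{eq:costs}
(1+2\xi)\Vmin+3\nu\Vmax+\frac{\Vmax}{\xi}\sum_{d\in U}\lambda_d .
\end{equation}

\emph{Payments.} At depth $K$, Jensen's inequality gives
\[
P_i(K)\ge\frac{F\mu_i}{\mu_i+z(s)}\ge\frac{F\mu_i}{\alpha+4\xi}.
\]

Next, let $d\in U$. We show that $P_i(d-1)\ge\mu_iJ/2$. Condition on the node $v_{d-1}$, and
let $k^*$ be digit $d$ of $s$. Let $Z_k$ be the power in bucket $k$ of the members of $I$
other than $i$. It is a sum of independent variables in $[0,\nu]$. Writing $v_{d-1}k$ for
the node obtained by appending the digit $k$,
\[
\frac{z(v_{d-1}k)-\nu}{D}\le E[Z_k]\le\frac{z(v_{d-1}k)}{D}\le\frac1D .
\]
Let $\delta=\xi/(2D)$. By Eq.~\eqref{eq:params}, $\mu_i\le\nu\le\delta$ and $\nu\le\xi/2$.
\begin{itemize}
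\item Let $k<k^*$. All tickets with prefix $v_{d-1}k$ come before $s$, so
$z(v_{d-1}k)\ge\alpha+3\xi$. Bucket $k$ can be weak only if $Z_k\le E[Z_k]-\delta$.
\item Let $k=k^*$. Then $E[Z_k]<(\alpha+\xi)/D$. Bucket $k$, with $i$ included, is weak
unless $Z_k\ge E[Z_k]+\delta$.
\end{itemize}
By the Chernoff bound, each of these at most $D$ deviations has probability at most
$e^{-\xi^2/(12D\nu)}\le\nu$. So $i$ is in the first weak bucket with probability at least
$1-D\nu\ge1/2$, as required.

Since $\lambda_K=1$ and $\lambda_{d-1}=\xi^2\lambda_d$, the left side of Eq.~\eqref{eq:br} is
at least
\[
h\cdot\Big(\frac{F}{\alpha+4\xi}+\frac{J\xi^2}{2}\sum_{d\in U}\lambda_d\Big).
\]
By $h>\gamma-4\xi\ge\xi$ and the choice of $F$ and $J$, this strictly exceeds
Eq.~\eqref{eq:costs}. The contradiction proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For the upper bound, apply Theorem~\ref{thm:universal} with $T^*$ the set of all parties,
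$\gamma=1-\alpha$ and $\xi=\nu^{1/7}$. Its assumptions hold for small $\nu$. The failure
probability is at most $\nu$, by Eq.~\eqref{eq:params}, and the budget tends to
$\frac{\alpha}{1-\alpha}\Vmin$.

For the lower bound, note that full redistribution satisfies
Definition~\ref{def:counter}. If $\mu(A)\ge\alpha$, then
\[
\sum_{i\in A}c_i(A)\ge\sum_{i\in A}\frac{\Vmin\,\mu_i}{1-\mu(A)+\mu_i}
\ge\frac{\alpha}{1-\alpha+\nu}\cdot\Vmin .
\]
By Lemma~\ref{lem:accounting}, any equilibrium where the attack succeeds with probability at
least $1-\nu$ requires $B\ge(1-\nu)\frac{\alpha}{1-\alpha+\nu}\Vmin$. This has the same limit.
\end{proof}

\end{document}
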